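# A Short Proof of the Lower Bounds for Dense Quantum Coding and 1-way Quantum Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ classical bits are encoded into $n$ qubits so that any one of them can be recovered with probability $p>1/2$. Ambainis, Nayak, Ta-Shma and Vazirani showed that $n=\Omega(m/\log m)$ for constant $p$, and Nayak improved this to $n\ge(1-H(p))m$. We give a short proof of the stronger bound that uses no information theory. We multiply the decoding measurements together into one scalar polynomial, bound it on two circles, and apply the maximum modulus principle. The proof covers serial encodings without change, and so also gives the exponential lower bound for 1-way quantum finite automata.

## 1 Introduction

By Holevo's theorem [7], a message of $n$ qubits conveys at most $n$ classical bits. Ambainis, Nayak, Ta-Shma and Vazirani [2] asked whether a much longer string could be stored if the recipient wants only one bit, of his own choosing. Holevo's theorem does not settle this directly, because the measurements for different bits need not commute, and reading one bit may destroy the others.

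**Definition 1.1.** A *serial encoding* of $m$ bits in dimension $d$ with success probability $p$ consists of

- a density matrix $\rho_x$ on $\mathbb C^d$ for each $x\in\{0,1\}^m$, and
- for each $i$ and each suffix $y\in\{0,1\}^{m-i}$, a measurement, that is, positive semidefinite matrices $E^0_{i,y},E^1_{i,y}$ with sum $I$,

such that for all $x$ and $i$,
$$\operatorname{Tr}\big(\rho_x\,E^{x_i}_{i,\,x_{i+1}\cdots x_m}\big)\ \ge\ p .$$
It is an $m\stackrel{p}{\mapsto}n$ *random access encoding* if $d=2^n$ and the measurements do not depend on $y$.

This formulation includes the randomized encoders and the decoders with ancillas allowed in [2]. The main theorem of [2] is that $n=\Omega(m/\log m)$ for constant $p>1/2$, for both kinds of encoding. We prove it in the stronger form due to Nayak [12]. Logarithms are to base 2, and $H(p)=-p\log p-(1-p)\log(1-p)$.

**Theorem 1.1.** *Let $1/2<p\le1$. A serial encoding of $m$ bits in dimension $d$ with success probability $p$ has $\log d\ge(1-H(p))m$. In particular, every $m\stackrel{p}{\mapsto}n$ random access encoding has $n\ge(1-H(p))m$.*

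The proof in [2] amplifies the encoding, decodes the bits one after another, controls the disturbance by a hybrid argument, and ends with Holevo's theorem. Nayak's proof is shorter. It follows the growth of von Neumann entropy, applying Holevo's theorem and Fano's inequality at each bit. Kerenidis and de Wolf [9] obtain the same bound from inequalities for quantum conditional entropy.

Several other routes give a linear bound with a weaker constant. They use a matrix hypercontractive inequality [3], the noncommutative Khintchine inequality [4], the regret bound for matrix multiplicative weights [1], or the pretty good measurement [11]. For random access encodings, the problem amounts to bounding the norm of a signed sum of matrices [8]. Such a norm can also be estimated by expanding traces of high powers. That expansion uses the independence of the matrices from the signs, which serial encodings lack.

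Our proof needs none of these tools. Its one operator estimate is the convexity of $|z|^2$, applied to the entries of a diagonal matrix. The only theorem it quotes is the maximum modulus principle for a scalar function. It has no amplification step, and it treats mixed states, general measurements and serial encodings at once.

The closest earlier argument that we know is the proof of the multivariate Golden–Thompson inequality by Sutter, Berta and Tomamichel [14]. They apply Stein–Hirschman interpolation to a product of complex powers of matrices that is unitary on one edge of a strip. The idea of interpolating such a product is theirs. Here the factors are linear in $z$, and averaging over $x$ leaves a single polynomial, so that neither matrix exponentials nor operator interpolation is needed. Our use of the dimension is a weighted form of Nayak's observation [12] that a uniformly random $x$ can be recovered in full with probability at most $d/2^m$.

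As in [2], the bound for serial encodings has a consequence for 1-way quantum finite automata (QFAs). The following theorem is proved there with $2^{\Omega(n/\log n)}$ in part 3, and in [12] with $2^{\Omega(n)}$.

**Theorem 1.2.** *Let $L_n=\{wa \mid w\in\{a,b\}^*,\ |w|\le n\}$, where $n\ge 1$. Then:*

1. *A deterministic automaton with $O(n)$ states recognizes $L_n$.*
2. *Some 1-way QFA recognizes $L_n$.*
3. *A 1-way QFA that recognizes $L_n$ with probability $p>1/2$ has at least $2^{(1-H(p))n}/(n+3)$ states.*

We prove these theorems in Sections 2 and 3. Section 4, which they do not need, shows that for fixed $1/2<p<1$ the same product gives an additional $\frac12\log m-O(1)$ in Theorem 1.1.

## 2 The quantum lower bound

We use the maximum modulus principle in the form of Hadamard's three-circle theorem [15, §5.3].

**Fact 2.1.** *Let $F$ be a polynomial, $0<r<1$, and $\kappa$ real. If $|F(z)|\le|z|^\kappa$ on the circles $|z|=r$ and $|z|=1$, then the same holds for $r\le|z|\le1$.*

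Indeed, $|F(z)|/|z|^\kappa$ is locally the modulus of an analytic function, so its maximum over the annulus is attained on the boundary.

**Proof of Theorem 1.1.** We may assume $p<1$, since the case $p=1$ follows by letting $p\to1$. Choose $x$ uniformly at random. Let $C_i$ and $W_i=I-C_i$ be the measurement operators for the correct and the wrong answer on bit $i$. They depend only on $x_i,\dots,x_m$, and flipping $x_i$ exchanges them. For complex $z$, define
$$T_i=C_i+zW_i,\qquad F(z)=\mathbb E_x\operatorname{Tr}(\rho_x\,T_1T_2\cdots T_m).$$
Every $T_i$ equals $I$ at $z=1$. Hence $F(1)=1$, and by the product rule,
$$F'(1)=\sum_{i=1}^m\mathbb E_x\operatorname{Tr}(\rho_xW_i)\ \le\ (1-p)m. \tag{1}$$

**Claim 2.1.** *We have $|F(z)|\le1$ for $|z|=1$, and $|F(z)|^2\le d\Big(\dfrac{1+|z|^2}{2}\Big)^m$ for all $z$.*

*Proof.* In an eigenbasis of $W_i$, the matrix $T_i$ is diagonal, with entries $(1-w)+wz$ where $0\le w\le1$. By convexity, $|(1-w)+wz|^2\le(1-w)+w|z|^2$. So for every vector $v$,
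$$\|T_iv\|^2\ \le\ \langle v|C_i|v\rangle+|z|^2\langle v|W_i|v\rangle. \tag{2}$$
Write $T=T_1\cdots T_m$. Since $\rho_x$ is a mixture of unit vectors, $|\operatorname{Tr}(\rho_xT)|$ is at most the operator norm $\|T\|$. If $|z|=1$, then (2) says that $\|T_i\|\le1$, which gives the first bound.

For the second, fix a unit vector $e$. The vector $v=T_{i+1}\cdots T_me$ does not depend on $x_i$, while $C_i$ and $W_i$ both average to $I/2$ over $x_i$. Averaging (2) therefore gives $\mathbb E\|T_iv\|^2\le\frac{1+|z|^2}{2}\,\mathbb E\|v\|^2$. Applying this for $i=1,\dots,m$ and summing over an orthonormal basis $e_1,\dots,e_d$, we get
$$|F(z)|^2\ \le\ \mathbb E\|T\|^2\ \le\ \sum_{k=1}^d\mathbb E\|Te_k\|^2\ \le\ d\Big(\frac{1+|z|^2}{2}\Big)^m. \qquad\blacksquare$$

Now take $r=\sqrt{(1-p)/p}<1$, so that $(1+r^2)/2=1/(2p)$, and define $\kappa$ by $r^{2\kappa}=d/(2p)^m$. The claim says that $|F(z)|\le|z|^\kappa$ on the circles $|z|=r$ and $|z|=1$. By Fact 2.1, $\operatorname{Re}F(s)\le s^\kappa$ for real $s\in[r,1]$. The two sides are equal at $s=1$, so comparing their slopes there gives $F'(1)\ge\kappa$. By (1), $\kappa\le(1-p)m$, and thus
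$$d=(2p)^m r^{2\kappa}\ \ge\ (2p)^m\Big(\frac{1-p}{p}\Big)^{(1-p)m}=2^{(1-H(p))m}. \qquad\blacksquare$$

For a classical encoding, $F$ is the generating function of the number of wrongly decoded bits, and Jensen's inequality gives $F(r)\ge r^{F'(1)}$. For a quantum encoding, the coefficients of $F$ need not be probabilities. Fact 2.1 shows that the same lower bound still holds for $|F|$ somewhere on the circle of radius $r$, and that is enough.

## 3 The lower bound for 1-way quantum finite automata

The reduction in this section follows [2]: we postpone halting, and then read the state of the automaton as a serial encoding of its input. We include it so that Theorem 1.2 is proved in full.

### 3.1 Technical preliminaries

A 1-way QFA [10] has a finite set $Q$ of basis states, one of which is the starting state $q_0$. Each state is accepting, rejecting or non-halting, and we call the first two kinds *halting*. There is a unitary $U_\sigma$ on $\mathbb C^Q$ for each letter $\sigma$ and for each of the end markers $\vdash$ and $\dashv$.

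On input $w$, the automaton reads the symbols of $\vdash w\dashv$ in order. For each symbol it applies $U_\sigma$, and then measures which of the three kinds of state it is in. It accepts, rejects or continues accordingly. It *recognizes* $L$ with probability $p$ if, on every input, it halts with the right answer with probability at least $p$.

### 3.2 From automata to serial encodings

**Proof of Theorem 1.2.** For part 1, it suffices to remember the last letter and to count the letters up to $n+2$.

For part 2, take as non-halting states the words $w\in\{a,b\}^*$ of length at most $n+1$, starting from the empty word. The halting states are the words of length $n+2$ and the strings $w{\dashv}$ with $|w|\le n+1$. The accepting ones are the strings $w{\dashv}$ with $w\in L_n$. Let $U_\vdash=I$. For $\sigma\in\{a,b,\dashv\}$, the map $w\mapsto w\sigma$ is injective on the non-halting states, and we let $U_\sigma$ be any permutation extending it. This automaton recognizes $L_n$ with certainty.

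For part 3, let $M$ recognize $L_n$ with probability $p$. Adjoin to $\mathbb C^Q$ a counter modulo $n+3$, initially $0$. Define a unitary $V_\sigma$ in two steps:

1. If the counter is $0$, apply $U_\sigma$ to the first register.
2. If the first register holds a halting state, add $1$ to the counter.

Suppose we apply these unitaries to $|q_0,0\rangle$ for $t\le n+2$ symbols, without measuring. By induction on $t$, the component with counter $0$ is the unnormalized non-halting vector of $M$. The component with counter $c\in\{1,\dots,t\}$ is the halting part that $M$ splits off at step $t-c+1$, and there are no other components. For a word $w=w_1\cdots w_k$ with $k\le n$, put
$$\psi_w=V_{w_k}\cdots V_{w_1}V_\vdash\,|q_0,0\rangle .$$
Then measuring the first register of $V_\dashv\psi_w$ gives an accepting state with exactly the probability that $M$ accepts $w$.

Encode $x\in\{a,b\}^n$ as $\psi_x$. Given the suffix $x_{i+1}\cdots x_n$, we undo $V_{x_n},\dots,V_{x_{i+1}}$ to obtain $\psi_{x_1\cdots x_i}$. We then apply $V_\dashv$, measure, and answer $a$ if and only if we see an accepting state. The word $x_1\cdots x_i$ lies in $L_n$ exactly when $x_i=a$, so the answer is correct with probability at least $p$.

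This is a serial encoding of $n$ bits in dimension $(n+3)|Q|$. Theorem 1.1 gives $(n+3)|Q|\ge2^{(1-H(p))n}$. $\blacksquare$

## 4 Some remarks

The proof of Theorem 1.1 uses the success probability only through (1). It therefore applies when $p$ is merely the average success probability over uniformly random $x$ and $i$.

For fixed $p$, even Fact 2.1 can be avoided, by truncating the product instead of evaluating it. The argument is a little longer, but it gives a second-order term that we have not seen stated. The case $j=0$ of the recurrence below is the Pythagorean step in Sen's noncommutative union bound [13]; see also [5, 6].

**Theorem 4.1.** *Fix $1/2<p<1$. A serial encoding of $m\ge1$ bits in dimension $d$ with success probability $p$ has*
$$\log d\ \ge\ (1-H(p))m+\tfrac12\log m-O(1),$$
*where the constant depends only on $p$.*

**Proof.** We again use only (1). The sum there is affine in each state and in each measurement, so we can replace these by extreme points without increasing it. We may thus assume that $\rho_x=|\phi_x\rangle\langle\phi_x|$, and that $C_i$ and $W_i$ are complementary orthogonal projections.

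For $1\le i\le m+1$ and $j\ge-1$, let $K_{i,j}$ be the sum of the coefficients of $z^0,\dots,z^j$ in $T_i\cdots T_m$. So $K_{i,-1}=0$, and for $j\ge0$,
$$K_{m+1,j}=I,\qquad K_{i,j}=C_iK_{i+1,j}+W_iK_{i+1,j-1}.$$
The two terms on the right have orthogonal ranges. We use this twice.

First, let $\|\cdot\|_2$ be the Frobenius norm. Averaging over $x_i$ gives Pascal's rule,
$$\mathbb E\|K_{i,j}\|_2^2=\tfrac12\,\mathbb E\|K_{i+1,j}\|_2^2+\tfrac12\,\mathbb E\|K_{i+1,j-1}\|_2^2 .$$
Hence $\mathbb E\|K_{1,j}\|_2^2=d\beta_j$, where $\beta_j=2^{-m}\sum_{k\le j}\binom mk$.

Second, the vectors $u_{i,j}=\phi_x-K_{i,j}\phi_x$ obey the same recurrence as the $K_{i,j}$. They satisfy $u_{i,-1}=\phi_x$, and $u_{i,j}=0$ for $j>m-i$. Therefore
$$\sum_{j\ge0}\|u_{i,j}\|^2=\sum_{j\ge0}\|u_{i+1,j}\|^2+\|W_i\phi_x\|^2 .$$
Summing over $i$ and using (1), we get $\sum_{j\ge0}\mathbb E\|u_{1,j}\|^2\le(1-p)m$.

On the other hand, $\|u_{1,j}\|^2\ge1-2\|K_{1,j}\|_2$, so $\mathbb E\|u_{1,j}\|^2\ge1-2\sqrt{d\beta_j}$. Summing this over $0\le j\le J=\lceil(1-p)m\rceil$ gives
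$$2\sum_{j=0}^J\sqrt{d\beta_j}\ \ge\ J+1-(1-p)m\ \ge\ 1 .$$

For large $m$ and $1\le j\le J$, the ratio $\binom m{j-1}/\binom mj=j/(m-j+1)$ is at most some $\theta<1$ depending only on $p$. Thus $\beta_j\le\theta^{J-j}\,2^{-m}\binom mJ/(1-\theta)$, and summing the geometric series yields $d\,2^{-m}\binom mJ=\Omega(1)$. By Stirling's formula, $\binom mJ=O(2^{H(p)m}/\sqrt m)$, which proves the bound. Small values of $m$ are absorbed in the constant. $\blacksquare$
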